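# A Minimax Regret Controller for Transportation, and a Square-Root Law for the Forecast Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a forecast of given length is worth, in the worst case, for linear quadratic transportation on a path graph with delays and unpenalised flows. For arbitrary weights, delays and horizons we find the least achievable regret, and a controller that attains it. Apart from the handling of forecasts, this controller needs two sweeps through the graph, each passing two numbers per link. On a uniform path with $N\to\infty$ nodes, fixed link delay, and production and level weights $r,q$ with $r/q=O(N)$, a horizon equal to a fraction $\theta\in(0,1)$ of the total delay gives least regret $r\big((1-\sqrt\theta)^2+o(1)\big)$. The usual receding horizon controller has a strictly larger limit, which we compute. On non-uniform paths it can be worse by a factor proportional to $N$.

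## 1 Introduction

This paper concerns the use of forecasts in a transportation network. Heyden, Pates and Rantzer [1] showed that on a path graph, the Linear Quadratic (LQ) optimal response to planned disturbances can be computed by two sweeps through the graph. They apply it in a receding horizon, with all disturbances beyond the horizon set to zero. In their simulations, a horizon of one third of the total delay gives most of the benefit, and little is gained beyond two thirds. This suggests three questions. What can be guaranteed with a given horizon? Is zero the right thing to put beyond it? Why should the ratio of horizon to total delay matter?

The structure in [1] has since been adapted to irrigation models [2], and sparse implementations have been found for further transportation networks [3], [4]. These works treat the nominal LQ criterion. Closed form structured controllers for a worst-case criterion are known for other classes, such as symmetric stable systems [5].

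There is also a general theory of regret, meaning the excess cost over a planner who knows the future. The least regret is a squared Hankel norm, computable from Riccati and Lyapunov equations [6], and forecasts can be included by enlarging the state [7], [8]. For a fixed system, the excess cost of predictive control decays exponentially with the horizon [9]. This theory yields dense controllers, and does not show how the required horizon depends on the network.

We answer the three questions for the model of [1]. The sweep structure survives the passage to exact minimax regret, and the resulting formula is simple enough to be evaluated on long paths.

### 1.1 Problem Formulation

The nodes are $1,\dots,N$, and goods move from node $i+1$ down to node $i$ with an integer delay $\tau_i\ge1$. As in [1],

$$
z_i[t+1]=z_i[t]-u_{i-1}[t]+u_i[t-\tau_i]+v_i[t]+d_i[t],\qquad u_0=u_N=0. \tag{1}
$$

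Here $z_i$ is a level, $u_i$ a flow, $v_i$ a production and $d_i$ a disturbance, all real and unconstrained. The network starts at rest: $z[0]=0$, and all signals vanish for $t<0$. With $q_i,r_i>0$, the cost is

$$
J=\sum_{t\ge0}\sum_{i=1}^N\big(q_iz_i[t]^2+r_iv_i[t]^2\big).
$$

Node $i$ announces its disturbance, without error, an integer number $H_i\ge0$ of steps ahead. We write

$$
d_i[t+H_i]=\sqrt{w_i}\,e_i[t]\quad(t\ge0),\qquad d_i[t]=0\quad(t<H_i).
$$

The weights $w_i\ge0$, not all zero, set the relative sizes of the disturbances. A *policy* chooses $u[t],v[t]$ as deterministic functions of $e[0],\dots,e[t]$. It may be nonlinear, time-varying and centralised.

Let $J_{\rm opt}(e)$ be the least cost when all of $e$ is known at time zero. Given $\beta\ge0$, we seek policies with

$$
J\le\beta\,J_{\rm opt}(e)+\gamma\|e\|_2^2\qquad\text{for all finitely supported }e. \tag{2}
$$

This two-parameter form of regret is taken from [10]. Let $\gamma^*(\beta)$ be the infimum of the $\gamma\ge0$ for which such a policy exists. Then $\gamma^*(1)$ is the *minimax regret*, and $\gamma^*(0)$ is the squared optimal $H_\infty$ gain with preview. We write $\gamma_{\rm RH}$ for the least $\gamma$ with which the receding horizon controller of [1] satisfies (2) for $\beta=1$.

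### 1.2 Result Preview

Theorem 1 expresses $\gamma^*(\beta)$ through two tridiagonal matrices. The optimal controller is that of [1], with the zeros beyond the horizon replaced by a worst-case continuation of the forecast. One pair of sweeps accounts for both the continuation and the response to it.

Theorem 2 evaluates $\gamma^*(\beta)$, $\beta\ge1$, and $\gamma_{\rm RH}$ on long uniform paths. It gives the square-root law, and shows that the longest forecasts are needed in the interior of the path. Theorem 3 shows that $\gamma_{\rm RH}/\gamma^*(1)$ is unbounded over all paths, but at most polylogarithmic in the total delay.

## 2 Results

Let $\sigma_i=\tau_1+\dots+\tau_{i-1}$, $\sigma_{N+1}=\infty$ and $h_i=\sigma_i+H_i$. For integers $s$ define

$$
A_s=\sum_{i:\,\sigma_i\le s}\frac1{q_i},\qquad B_s=\sum_{i:\,\sigma_i\le s}\frac1{r_i},\qquad W_s=\sum_{i:\,h_i\le s}w_i,
$$

and let $\bar A,\bar B,\bar W$ be their values for large $s$. Let $\ell^2_+$ consist of the sequences in $\ell^2=\ell^2(\mathbb Z)$ that vanish for $s<0$. Define the symmetric tridiagonal operator $L$ by

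$$
\langle\lambda,L\lambda\rangle=\sum_{s\in\mathbb Z}A_s\big(\lambda[s]-\lambda[s+1]\big)^2+B_s\lambda[s]^2,
$$

and define $\bar L$ in the same way with the constants $\bar A,\bar B$. Let $G$ be the inverse of $L$ on $\ell^2_+$, and $\bar G$ the inverse of $\bar L$ on $\ell^2$. Explicitly,

$$
\bar G(s,s')=\frac{1-g}{(1+g)\bar B}\,g^{|s-s'|},\qquad\text{where }\ \bar A(1-g)^2=\bar Bg,\quad 0<g<1.
$$

Put $W=\operatorname{diag}(W_s)$ and $W'=\operatorname{diag}(W_{s-1})$.

The controller uses two sequences that are known at time $t$. The first, $x_t\in\ell^2_+$, collects levels, goods in transit and announced disturbances. For $\sigma_k\le s<\sigma_{k+1}$,

$$
x_t[s]=\mathbf 1_{\{s=\sigma_k\}}z_k[t]+u_k[t+s-\sigma_{k+1}]+\sum_{i\le k:\ h_i\ge s}d_i[t+s-\sigma_i], \tag{3}
$$

with the flow term omitted for $k=N$. The second contains only disturbances:

$$
y_t[s]=\sum_{i:\ h_i\ge s}d_i[t+s-\sigma_i],\qquad s\in\mathbb Z. \tag{4}
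$$

**Theorem 1.** *For every $\beta\ge0$,*

$$
\gamma^*(\beta)=\max\Big\{0,\ \sup\operatorname{spec}\big(W^{1/2}(G-\beta\bar G)W^{1/2}\big)\Big\}. \tag{5}
$$

*Suppose that*

$$
\gamma\ge\gamma^*(\beta)\quad\text{and}\quad\gamma>\max\{0,(1-\beta)\bar W/\bar B\}. \tag{6}
$$

*This holds for every $\gamma>\gamma^*(\beta)$, and also for $\beta=1$, $\gamma=\gamma^*(1)$. Then the following policy is well defined and satisfies (2). At time $t$, find $\lambda,p\in\ell^2_+$ and $\mu\in\ell^2$ with*

$$
L\lambda=x_t+p,\qquad\bar L\mu=y_t+p,\qquad\gamma p=W'(\lambda-\beta\mu), \tag{7}
$$

*and apply*

$$
\begin{aligned}
v_i[t]&=-\lambda[\sigma_i]/r_i,&&1\le i\le N,\\
u_{i-1}[t]&=z_i[t]+u_i[t-\tau_i]+d_i[t]+v_i[t]-\big(\lambda[\sigma_i]-\lambda[\sigma_i+1]\big)/q_i,&&2\le i\le N.
\end{aligned} \tag{8}
$$

*With $x_t,y_t$ stored as in Section 3, these inputs are computed by the two sweeps of Algorithm 2. Each sweep passes two real numbers over each link.*

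*Proof.* The proof is in the appendix, and is outlined in Section 5. ∎

**Remark 1.** Setting $p=0$ and $\lambda=Gx_t$ in (8) gives the receding horizon controller of [1]. The sequence $p$ in (7) is the aggregate of the worst disturbances that can still be announced. ◊

**Remark 2.** The horizons enter (5) only through $\sigma_i+H_i$. One more step of forecast is thus worth exactly as much as moving the disturbance one step of delay upstream. The asymmetric horizons in [1, Assumption 1] are those for which all $h_i$ coincide. ◊

Next we let $N\to\infty$.

**Assumption 1.** For all $i$ we have $q_i=q$, $r_i=r$, $\tau_i=\tau$ and $w_i=1$. The delay $\tau$ is fixed. The weights may depend on $N$, subject to $r/q=O(N)$.

This covers fixed weights, as well as the choice $q=1$, $r=10N$ simulated in [1].

**Theorem 2.** *Let Assumption 1 hold and let $N\to\infty$.*

*(i) Let $\theta:[0,1]\to(0,\infty)$ be continuous, with $\alpha+\theta(\alpha)$ strictly increasing, and suppose that $\max_i|H_i/(N\tau)-\theta(i/N)|\to0$. Then for each $\beta\ge1$,*

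$$
\frac{\gamma^*(\beta)}r\to\max_{0\le\alpha\le1}\ \alpha\Big(\frac1{\alpha+\theta(\alpha)}-\beta\Big). \tag{9}
$$

*For constant $\theta$ the limit is $(1-\sqrt{\beta\theta})^2$ if $\beta\theta\le1$, and zero otherwise.*

*(ii) Suppose that $H_i=H$ for all $i$ and $H/(N\tau)\to\theta\in(0,1)$. Then*

$$
\frac{\gamma_{\rm RH}}r\to\frac4{1+4\nu^2}>(1-\sqrt\theta)^2, \tag{10}
$$

*where $\nu>0$ solves $\nu\ln(1/\theta)+\arctan(2\nu)=\pi$.*

Without uniformity, the two controllers can differ by much more.

**Theorem 3.** *(i) For all weights, delays and horizons,*

$$
\gamma_{\rm RH}\le\big(3+\ln(1+\sigma_N)\big)^2\,\gamma^*(1).
$$

*(ii) For each $N\ge2$ there is a path with $\sigma_N=2^{N-1}-1$, all $H_i=0$, and disturbances at node 1 only, for which $\gamma^*(1)\le8$ and $\gamma_{\rm RH}\ge3(N-1)/64$.*

Both theorems are proved in the appendix.

## 3 Implementation

### 3.1 The Sweeps

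Node $k$ is responsible for the indices $\sigma_k\le s<\sigma_{k+1}$, and stores $x_t[s]$ and $y_t[s]$ for them. The negative indices enter through a single number, stored at node 1:

$$
\eta_t=\sum_{s<0}g^{-s}y_t[s],\qquad\eta_0=0,\qquad\eta_{t+1}=g\big(\eta_t+y_t[0]\big).
$$

Let $c_t[s]=\big(x_t[s],\ y_t[s]+\mathbf 1_{\{s=0\}}\eta_t\big)^\top$. It vanishes for $s\ge m:=1+\max_ih_i$. For $s\ge0$ define

$$
Z_s=\begin{bmatrix}1/A_s&0\\0&1/\bar A\end{bmatrix},\qquad
Q_s=\begin{bmatrix}B_s&0\\0&\bar B\end{bmatrix}-\frac{W_{s-1}}\gamma\begin{bmatrix}1&-\beta\\1&-\beta\end{bmatrix},
$$

$$
T_s=\begin{bmatrix}I+Z_sQ_s&-Z_s\\-Q_s&I\end{bmatrix},\qquad R_s=\begin{bmatrix}-Z_s\\I\end{bmatrix}.
$$

Each $T_s$ has determinant one. Let $\mathcal B=\{Y\in\mathbb R^4:\ Y^{(3)}=0,\ Y^{(4)}=-\bar A(1-g)Y^{(2)}\}$.

> **Algorithm 1: Parameters, for given $\beta$ and $\gamma$.**
>
> 1. *Upstream.* Accumulate $A_s$, $B_s$ and $W_s$.
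> 2. *Downstream.* Pass on $\bar A,\bar B$. Let $\mathcal S_m$ be the stable subspace of $T_m$, which is a plane, and set $\mathcal S_s=T_s^{-1}\mathcal S_{s+1}$.
> 3. *Upstream.* Set $\mathcal U_0=\mathcal B$ if $\mathcal B\cap\mathcal S_0=\{0\}$, and otherwise let $\mathcal U_0$ be any complement of $\mathcal S_0$. Set $\mathcal U_{s+1}=T_s\mathcal U_s$. Let $\Pi_s$ be the projection onto $\mathcal S_s$ along $\mathcal U_s$, and fix bases of both planes.

> **Algorithm 2: Inputs at time $t$.**
>
> 1. *Downstream.* From $Y^\downarrow_m=0$, compute $Y^\downarrow_s=T_s^{-1}\big(Y^\downarrow_{s+1}-(I-\Pi_{s+1})R_sc_t[s]\big)$.
> 2. *Upstream.* From the shortest $Y^\uparrow_0\in\mathcal S_0$ with $Y_0^\uparrow+Y_0^\downarrow\in\mathcal B$, compute $Y^\uparrow_{s+1}=T_sY^\uparrow_s+\Pi_{s+1}R_sc_t[s]$.
> 3. *Locally.* Let $\lambda[s]$ be the first entry of $Y^\uparrow_s+Y^\downarrow_s$, and apply (8).

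Since $Y_s^\uparrow\in\mathcal S_s$ and $Y_s^\downarrow\in\mathcal U_s$, each message consists of two coordinates. If $\mathcal U_0=\mathcal B$, then $Y_0^\uparrow=0$ and the sweeps can run in parallel. This is always so when $\gamma>\gamma^*(\beta)$. Both algorithms take $O(m)$ arithmetic operations in total.

### 3.2 Handling the Forecasts

The sum in (3) is the shifted disturbance sum $D_k[t+s]$ of [1], restricted to the announced terms, and can be maintained as described there. In particular, each announcement from node $i$ is carried to the node responsible for index $h_i$. That node also adds it to $y_t[h_i]$. Otherwise $y_t$ just moves down by one index per time step, which takes one number per link. This traffic is additional to the sweeps, and involves no level measurements.

## 4 The Value of the Horizon

The table evaluates the limits in Theorem 2 for a common horizon.

| horizon / total delay | 1/10 | 1/3 | 1/2 | 2/3 |
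|---|---|---|---|---|
| $\lim\gamma^*(1)/r$ | 0.468 | 0.179 | 0.086 | 0.034 |
| $\lim\gamma_{\rm RH}/r$ | 0.940 | 0.321 | 0.149 | 0.057 |

For comparison, the policy $u=0$, $v=-d$ has $J=r\|e\|_2^2$. As $\gamma^*(1)$ is nonincreasing in $H$, Theorem 2 gives $\gamma^*(1)/r\to1$ whenever $H=o(N)$. A horizon of one third of the total delay removes 82% of this regret, and two thirds removes 97%. Our criterion differs from the one simulated in [1], but it leads to the same rule of thumb.

The ratio of the two rows tends to $16/\pi^2$ as $\theta\to1$, and to $4$ as $\theta\to0$. For $\theta<e^{-4\pi/(3\sqrt3)}\approx0.089$, the limit in (10) exceeds one. The receding horizon controller then has larger worst-case regret than a policy that transports nothing.

Theorem 2 also says which nodes should forecast. For $\beta=1$ and $0<\varepsilon<1$, the limit in (9) is at most $\varepsilon$ exactly when

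$$
\theta(\alpha)\ge\frac{\alpha}{\alpha+\varepsilon}-\alpha\qquad\text{for all }\alpha\in[0,1].
$$

This requirement vanishes at the bottom of the path and is void for $\alpha\ge1-\varepsilon$. It is greatest at $\alpha=\sqrt\varepsilon-\varepsilon$.

## 5 Proof Idea

We start from the observation in [1] that the flows cancel when (1) is summed with time shifts $\sigma_i$. What remains is a scalar balance equation driven by $D[s]=\sum_id_i[s-\sigma_i]$. Meeting it from time zero costs $\langle D,GD\rangle$, while meeting it with unlimited notice costs $\langle D,\bar GD\rangle$. Producing $D$ takes disturbance energy $\sum_sD[s]^2/W_s$. An adversary who waits for a long time before announcing anything therefore forces (5). This is the standard lower bound argument for the Nehari problem, as used in [6].

For the upper bound we respond optimally to the worst continuation of the forecast, in the spirit of worst-case certainty equivalence [11]. The point particular to this model is that the stationarity conditions (7) form a boundary value problem of order four along the path. Splitting it into decaying and growing parts, a standard device [12], gives the sweeps.

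To see where the square root comes from, ignore storage by setting $A_s=0$. All operators in (5) are then diagonal, and $\gamma^*(1)=\max_sW_s(1/B_s-1/\bar B)$. On a uniform path, with $b=s/(N\tau)$, this is about $r\max_b(b-\theta)(1/b-1)$. The maximum is at $b=\sqrt\theta$. The proof of Theorem 2 shows that storage does not alter the limit.

## 6 Conclusions and Future Work

On a path with unpenalised flows, exact minimax regret is attained by two sweeps with messages of fixed size. On long uniform paths it follows a square-root law in the ratio of horizon to total delay.

Theorem 3 places the largest possible ratio $\gamma_{\rm RH}/\gamma^*(1)$ between the first and second powers of the logarithm of the total delay. We have not determined the correct power. Forecasts that contain errors, or are later revised, are also not covered.

## A Appendix

### A.1 The Balance Equation

Let $(S\lambda)[s]=\lambda[s-1]$, let $P$ be the orthogonal projection onto $\ell^2_+$, and let $\delta_s$ be the unit sequences. Define $\xi_t\in\mathbb R^{2N}$, $C:\ell^2\to\mathbb R^{2N}$ and $E:\mathbb R^N\to\ell^2_+$ by

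$$
\xi_{t,i}=\begin{bmatrix}-\sqrt{r_i}\,v_i[t]\\ \sqrt{q_i}\,z_i[t+1]\end{bmatrix},\qquad
(C\lambda)_i=\begin{bmatrix}\lambda[\sigma_i]/\sqrt{r_i}\\ (\lambda[\sigma_i]-\lambda[\sigma_i+1])/\sqrt{q_i}\end{bmatrix},\qquad
Ee=\sum_i\sqrt{w_i}\,e_i\delta_{h_i}.
$$

Then $J=\sum_t|\xi_t|^2$ and $D=\sum_tS^tEe[t]$. Comparing quadratic forms gives

$$
L=\sum_{t\ge0}S^tC^*CS^{-t},\qquad\bar L=\sum_{t\in\mathbb Z}S^tC^*CS^{-t},\qquad W=\sum_{t\ge0}S^tEE^*S^{-t}. \tag{11}
$$

In particular,

$$
L=C^*C+SLS^{-1},\qquad W=EE^*+W',\qquad W'=SWS^{-1}. \tag{12}
$$

On $\ell^2_+$ put $\Delta=G-P\bar GP$.

**Lemma 1.**

*(i) A pair $(z,v)$ belongs to a trajectory of (1) if and only if $\sum_{t\ge0}S^tC^*\xi_t=D$.*

*(ii) For $x\in\ell^2_+$, the least value of $\sum_t|\xi_t|^2$ subject to $\sum_{t\ge0}S^tC^*\xi_t=x$ is $\langle x,Gx\rangle$. It is attained only by $\xi_t=CS^{-t}Gx$. Hence $J_{\rm opt}(e)=\langle D,GD\rangle$.*

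*(iii) $\Delta$ has finite rank and positive diagonal, and $\Delta\delta_{s+1}=g\Delta\delta_s$ for $s\ge\sigma_N$.*

*(iv) For $x\in\ell^2_+$, the numbers $\langle S^kx,GS^kx\rangle$, $k\ge0$, are nonincreasing and tend to $\langle x,\bar Gx\rangle$.*

*Proof.* (i) Entry $s$ of the equation reads

$$
\sum_i\big(z_i[s-\sigma_i+1]-z_i[s-\sigma_i]-v_i[s-\sigma_i]\big)=D[s].
$$

This is the sum over $i$ of (1) at $t=s-\sigma_i$, in which the flows telescope. Conversely, use (1) for $i=N,\dots,2$ to define the flows. The summed equation then implies (1) for $i=1$.

(ii) This is the least norm solution of a linear equation whose Gram operator is $L$, by (11).

(iii) The rows of $L$ and $\bar L$ with $s>\sigma_N$ agree. So $L\Delta x$ is supported in $[0,\sigma_N]$ for every $x$, and the rank is finite. For $s>\sigma_N$, the square summable sequence $\Delta x$ solves a recursion with characteristic roots $g$ and $1/g$. Hence $(\Delta x)[s+1]=g(\Delta x)[s]$ for $s\ge\sigma_N$, and symmetry of $\Delta$ gives the stated identity.

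As in (ii), $\bar G(s,s)$ is the least cost for $x=\delta_s$ when $t$ ranges over $\mathbb Z$. The unique minimiser $CS^{-t}\bar G\delta_s$ is nonzero for negative $t$. Thus $G(s,s)>\bar G(s,s)$.

(iv) Delaying a solution for $x$ gives a solution for $Sx$, which proves monotonicity. By (iii), $\langle S^kx,\Delta S^kx\rangle\to0$. ∎

**Lemma 2.** *Along any trajectory, $x_0=y_0=Ee[0]$ and*

$$
x_{t+1}=S^{-1}(x_t-C^*\xi_t)+Ee[t+1],\qquad y_{t+1}=S^{-1}y_t+Ee[t+1]. \tag{13}
$$

*If $(L\lambda)[0]=x_t[0]$, the inputs (8) give $\xi_t=C\lambda$. The receding horizon controller is $\xi_t=CGx_t$, and it produces*

$$
\xi_t=\sum_{k=0}^tCS^{-k}GE\,e[t-k]. \tag{14}
$$

*Proof.* By (4), $S^ty_t=\sum_{k\le t}S^kEe[k]$. Entry $t+s$ of $\sum_{k<t}S^kC^*\xi_k$ is

$$
\sum_{i:\,\sigma_i>s}\big(z_i[t+s-\sigma_i+1]-z_i[t+s-\sigma_i]-v_i[t+s-\sigma_i]\big)-\sum_{i:\,\sigma_i=s}z_i[t].
$$

After inserting (1) and telescoping, this equals $y_t[s]-x_t[s]$. Therefore

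$$
S^tx_t=\sum_{k\le t}S^kEe[k]-\sum_{k<t}S^kC^*\xi_k, \tag{15}
$$

which gives (13).

By construction, (8) makes $\xi_t$ and $C\lambda$ agree except possibly in the entry for $z_1[t+1]$. For that entry,

$$
z_1[t+1]=x_t[0]+v_1[t]=(L\lambda)[0]-\lambda[0]/r_1=(\lambda[0]-\lambda[1])/q_1.
$$

If nothing is announced after time $t$, then by (15) the remaining constraint is $\sum_{k\ge0}S^kC^*\xi_{t+k}=x_t$. By Lemma 1(ii), the first optimal decision is $CGx_t$. With this decision, (12) and (13) give $Gx_{t+1}=PS^{-1}Gx_t+GEe[t+1]$, and (14) follows. ∎

### A.2 The Minimax Controller

Denote the right side of (5) by $\hat\gamma$. In Lemmas 3 and 4 we assume (6) with $\hat\gamma$ in place of $\gamma^*(\beta)$. For $x\in\ell^2_+$ and $y\in\ell^2$, let $\Omega(x,y)=\langle x,Gx\rangle-\beta\langle y,\bar Gy\rangle$ and

$$
U(x,y)=\sup_{f\in\ell^2_+}\ \Omega\big(x+W^{1/2}f,\ y+W^{1/2}f\big)-\gamma\|f\|^2.
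$$

Define $V(x,y)$ in the same way with $W'$ in place of $W$. Both maximands are concave in $f$, because $\gamma\ge\hat\gamma$ and $W'^{1/2}$ is $W^{1/2}$ times a diagonal contraction. Also $U(0,0)=0$.

**Lemma 3.**

*(i) $V(x+Ee,y+Ee)\le U(x,y)+\gamma|e|^2$ for all $e\in\mathbb R^N$.*

*(ii) If $V(x,y)<\infty$, then (7) with data $(x,y)$ has a solution, which is unique if $\gamma>\hat\gamma$. Every solution satisfies*

$$
|C\lambda|^2+U\big(S^{-1}(x-C^*C\lambda),\ S^{-1}y\big)=V(x,y).
$$

*Proof.* (i) Use $W=EE^*+W'$ and the Cauchy–Schwarz inequality in each coordinate. This shows that $Ee+W'^{1/2}f'=W^{1/2}f$ for some $f$ with $\|f\|^2\le|e|^2+\|f'\|^2$. Now take the supremum over $f'$.

(ii) Put $p=W'^{1/2}f$, $\lambda=G(x+p)$ and $\mu=\bar G(y+p)$. The maximand in $V$ is stationary exactly when

$$
\gamma f=W'^{1/2}(\lambda-\beta\mu). \tag{16}
$$

So its maximisers correspond to the solutions of (7).

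The quadratic part of the maximand is $-\langle f,Xf\rangle$, where

$$
X=\gamma I-W'^{1/2}(G-\beta\bar G)W'^{1/2}\succeq(\gamma-\hat\gamma)I.
$$

This proves the uniqueness claim. By Lemma 1(iii), $X$ differs by a finite rank operator from $\gamma I-(1-\beta)\bar WP\bar GP$. The latter is invertible on $\ell^2_+$ by (6), since $0\preceq\bar G\preceq I/\bar B$. Thus $X$ has closed range. If $V(x,y)<\infty$, the linear term of the maximand is orthogonal to $\ker X$. It therefore lies in the range of $X$, and a maximiser exists.

By (16), $f[0]=0$. Set $f^+=S^{-1}f$, $\lambda^+=PS^{-1}\lambda$ and $\mu^+=S^{-1}\mu$. Then (12) and (16) give

$$
\begin{aligned}
S^{-1}(x-C^*C\lambda)+W^{1/2}f^+&=L\lambda^+,\\
S^{-1}y+W^{1/2}f^+&=\bar L\mu^+,\\
\gamma f^+&=W^{1/2}(\lambda^+-\beta\mu^+).
\end{aligned}
$$

So $f^+$ is stationary, and hence maximal, in the definition of $U$. The two values are

$$
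V=\langle\lambda,L\lambda\rangle-\beta\langle\mu,\bar L\mu\rangle-\gamma\|f\|^2,\qquad
U=\langle\lambda^+,L\lambda^+\rangle-\beta\langle\mu,\bar L\mu\rangle-\gamma\|f\|^2.
$$

By (12) they differ by $|C\lambda|^2$. ∎

**Lemma 4.** *The subspace $\mathcal S_m$ is a plane. If (7) is solvable, Algorithm 2 computes $\lambda[0],\dots,\lambda[m]$ for one of its solutions. If $\gamma>\hat\gamma$, then $\mathcal B\cap\mathcal S_0=\{0\}$.*

*Proof.* For $s<0$, (7) says that $(\bar L\mu)[s]=y_t[s]$. Given $\mu[0]$, these equations have a unique square summable solution. Multiplying them by $g^{-s}$ and summing gives $\bar A(\mu[-1]-g\mu[0])=\eta_t$.

Let $\Lambda_s=(\lambda[s],\mu[s])^\top$. Define $j_0=(0,-\bar A(1-g)\mu[0])^\top$ and $j_{s+1}=Z_s^{-1}(\Lambda_s-\Lambda_{s+1})$. After eliminating $p$ and $\mu[-1]$, the rows of (7) with $s\ge0$ become

$$
j_{s+1}-j_s+Q_s\Lambda_s=c_t[s].
$$

In terms of $Y_s=(\Lambda_s,j_s)$, this is

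$$
Y_{s+1}=T_sY_s+R_sc_t[s],\qquad Y_0\in\mathcal B. \tag{17}
$$

For $s\ge m$ we have $c_t[s]=0$ and $T_s=T_m$. Since $Z_m=I/\bar A$,

$$
\det(\zeta I-T_m)=\det\big((\zeta-1)^2I-\zeta Q_m/\bar A\big).
$$

The eigenvalues of $Q_m$ are $\bar B$ and $\bar B-(1-\beta)\bar W/\gamma$. Both are positive by (6), so each contributes one root in $(0,1)$ and one in $(1,\infty)$. Hence $\mathcal S_m$ is a plane, and $Y$ is square summable exactly when $Y_m\in\mathcal S_m$.

For every $Y_0^\uparrow\in\mathcal S_0$, the sum $Y^\uparrow+Y^\downarrow$ solves the recursion in (17) and ends in $\mathcal S_m$. All such solutions arise in this way, since two of them differ at $s=0$ by an element of $\mathcal S_0$. So if (7) is solvable, the choice in step 2 is possible and gives a solution.

A nonzero element of $\mathcal B\cap\mathcal S_0$ gives a nonzero solution of (7) with zero data. Lemma 3 excludes this when $\gamma>\hat\gamma$. ∎

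*Proof of Theorem 1.* Suppose that a policy satisfies (2) with some $\gamma\ge0$. For $e=0$ it must have $J=0$, so it keeps $\xi_t=0$ until the first nonzero announcement. Let $f$ be finitely supported in $\{s:W_s>0\}$, and put $e[t]=E^*S^{-t}W^{-1/2}f$ for $t\ge0$. By (11), $D=W^{1/2}f$ and $\|e\|_2=\|f\|$.

Apply these announcements with a delay of $k$ steps. Then $\xi_t=0$ for $t<k$, so Lemma 1 gives

$$
\langle D,GD\rangle\le J\le\beta\langle S^kD,GS^kD\rangle+\gamma\|f\|^2.
$$

Letting $k\to\infty$ gives $\langle D,(G-\beta\bar G)D\rangle\le\gamma\|f\|^2$. Hence $\gamma^*(\beta)\ge\hat\gamma$.

Conversely, assume (6) with $\hat\gamma$ in place of $\gamma^*(\beta)$. Starting from $U(0,0)=0$, Lemmas 2 and 3 show by induction that $V(x_t,y_t)<\infty$, that (7) is solvable, that $\xi_t=C\lambda$ (as $p[0]=0$), and that

$$
\sum_{k\le t}|\xi_k|^2+U\big(S^{-1}(x_t-C^*\xi_t),S^{-1}y_t\big)\le\gamma\sum_{k\le t}|e[k]|^2.
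$$

For large $t$ we have $y_t=S^{-t}D$. Taking $f=0$ then bounds the $U$ term below by $-\beta\langle D,\bar GD\rangle\ge-\beta J_{\rm opt}(e)$. This proves (2).

The operator in (5) differs by finite rank from $(1-\beta)\bar WP\bar GP$. Testing it on normalised indicators of long, distant intervals gives $\hat\gamma\ge(1-\beta)\bar W/\bar B$. So the construction applies to every $\gamma>\hat\gamma$, and (5) follows. For $\beta=1$, Lemma 1(iii) gives $\hat\gamma>0$, so it also applies to $\gamma=\hat\gamma$. Lemma 4 gives the sweeps. ∎

### A.3 Long Uniform Paths

Let Assumption 1 hold. Dividing the cost by $r$, we may take $r=1$. Put $a=\sqrt{r/q}$ and $\kappa=1+a=O(\sqrt N)$. Let $n_s$ be the number of nodes with $\sigma_i\le s$, and let

$$
\mathcal Df[s]=\big(f[s],\ a(f[s]-f[s+1])\big).
$$

Then $\langle f,Lf\rangle=\sum_{s\ge0}n_s|\mathcal Df[s]|^2$. Write $K=N\bar G$, so that $K(s,h)=\frac{1-g}{1+g}g^{|s-h|}$. From $a(1-g)=\sqrt g$ we get $1/\kappa\le1-g\le2/\kappa$, and hence

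$$
|\mathcal DK\delta_h[s]|=O\big(\kappa^{-1}e^{-|s-h|/\kappa}\big). \tag{18}
$$

The next lemma freezes the coefficients of $L$ at the source. Its proof is an exponentially weighted energy estimate of Agmon type [13].

**Lemma 5.** *Fix $\varepsilon>0$. Uniformly in $h\ge\varepsilon N$,*

$$
\sum_{s\ge0}\big|\mathcal D(n_hG\delta_h-K\delta_h)[s]\big|=O(\kappa/N).
$$

*Proof.* All sums are over $s\ge0$. Let $k[s]=K(s,h)+K(-1-s,h)$. The reflected term contributes $O(e^{-h/\kappa})$ to the sum in the lemma, so it suffices to bound $\varphi=n_hG\delta_h-k$.

Since $k[-1]=k[0]$, we have $\sum\mathcal Dk\cdot\mathcal Df=f[h]$ for all $f\in\ell^2_+$. Therefore

$$
\sum n_s\,\mathcal D\varphi\cdot\mathcal Df=\sum(n_h-n_s)\,\mathcal Dk\cdot\mathcal Df. \tag{19}
$$

Take $f=\rho\varphi$ with $\rho[s]=\exp\big(\min\{|s-h|,M\}/(4\kappa)\big)$. We have $|\rho[s+1]-\rho[s]|\le\rho[s]/(2\kappa)$ and $a|\varphi[s+1]|\le\kappa|\mathcal D\varphi[s]|$. It follows that

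$$
|\mathcal D(\rho\varphi)-\rho\,\mathcal D\varphi|\le\tfrac12\rho|\mathcal D\varphi|.
$$

Insert this in (19), use $|n_h-n_s|\le|s-h|$ and Cauchy–Schwarz, and let $M\to\infty$. The result is

$$
\sum n_s\rho|\mathcal D\varphi|^2\le9\sum\frac{(s-h)^2}{n_s}\rho|\mathcal Dk|^2.
$$

The sequence $k$ obeys the bound (18) for $s\ge0$. For $s\ge h/2$ we have $1/n_s=O(1/N)$. For $s<h/2$ we have $n_s\ge1$, while $|s-h|/\kappa$ is at least a constant times $\sqrt N$, so these terms sum to $O(N^{-2})$. The right side is thus $O(\kappa/N)$. In the same way, $\sum1/(n_s\rho)=O(\kappa/N)$. A second use of Cauchy–Schwarz gives $\sum|\mathcal D\varphi|=O(\kappa/N)$. ∎

*Proof of Theorem 2(i).* There is an $\varepsilon>0$ such that all $h_i\ge\varepsilon N$ for large $N$. For $s,h\ge\varepsilon N$ we have $|1/n_h-1/\sqrt{n_sn_h}|=O(|s-h|/N^2)$. By Lemma 5, the symmetric matrix

$$
G(s,h)-K(s,h)/\sqrt{n_sn_h},\qquad s,h\ge\varepsilon N,
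$$

has absolute column sums $O(\kappa/N^2)$. Its norm is therefore $O(\kappa/N^2)$.

Let $\omega:\mathbb R\to[0,1]$ be the inverse of $\alpha\mapsto\alpha+\theta(\alpha)$, extended by constants. With $b=s/(N\tau)$ we have $W_s/N=\omega(b)+o(1)$ and $n_s/N=\min\{b,1\}+o(1)$, uniformly in $s\ge0$. Define

$$
M_1(b)=\sqrt{\omega(b)/\min\{b,1\}},\qquad M_2(b)=\sqrt{\beta\,\omega(b)},
$$

both taken as zero for $b\le\theta(0)$. These functions are bounded and uniformly continuous. We use the same symbols for multiplication by $M_j(s/(N\tau))$. In operator norm,

$$
W^{1/2}(G-\beta\bar G)W^{1/2}=M_1KM_1-M_2KM_2+o(1).
$$

Now $K=F^*F$, where $F=(1-g)\sum_{k\ge0}g^kS^k$ is an average of shifts whose mean length is at most $\kappa=o(N)$. Uniform continuity gives $\|FM_j-M_jF\|\to0$. The quadratic form of our operator at a unit vector $f$ is therefore

$$
\sum_s(M_1^2-M_2^2)\Big(\frac s{N\tau}\Big)\,|Ff[s]|^2+o(1),
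$$

uniformly in $f$. As $\|F\|\le1$, this is at most $\Theta+o(1)$, where $\Theta=\max_b(M_1^2-M_2^2)(b)\ge0$. For the reverse bound, let $f$ be the normalised indicator of an interval of length $\lceil N^{3/4}\rceil$ placed at a maximiser $b\ge0$. Then $\|Ff-f\|\to0$, so the form tends to $\Theta$. By (5), $\gamma^*(\beta)\to\Theta$.

For $b=\alpha+\theta(\alpha)\le1$, the value $(M_1^2-M_2^2)(b)$ equals the maximand in (9). For $b>1$ both are nonpositive, since $\beta\ge1$. Both vanish at $\alpha=0$. This proves (9). For constant $\theta$, the maximiser is $\alpha=\max\{0,\sqrt{\theta/\beta}-\theta\}$. ∎

For the remaining proofs we need a formula for $\gamma_{\rm RH}$, valid on any path. The closed loop (14) is time-invariant, so Lemma 1(iv) lets us replace $J_{\rm opt}(e)$ by $\langle D,\bar GD\rangle$ in its definition. Parseval's identity then gives

$$
\gamma_{\rm RH}=\sup_{e\neq0}\frac{J-\langle D,\bar GD\rangle}{\|e\|_2^2}
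=\max_{|\zeta|=1}\lambda_{\max}\big(\Phi(\zeta)^*\Phi(\zeta)-\Psi(\zeta)\big), \tag{20}
$$

where

$$
\Phi(\zeta)=\sum_{k\ge0}\zeta^kCS^{-k}GE,\qquad
\Psi_{jl}(\zeta)=\frac{\sqrt{w_jw_l}\,\zeta^{h_l-h_j}}{\bar B+\bar A|1-\zeta|^2}.
$$

The series converges geometrically, by Lemma 1(iii).

*Proof of Theorem 2(ii).* Let $\chi(\zeta)=\sum_{s\in\mathbb Z}\zeta^s\,\mathcal DK\delta_0[s]\in\mathbb C^2$. Then $|\chi(\zeta)|^2=1/(1+a^2|1-\zeta|^2)$. By Lemma 5 and (18), the $(i,j)$ block of $\Phi$ is

$$
\sum_{s\ge\sigma_i}\zeta^{s-\sigma_i}\,\mathcal DG\delta_{h_j}[s]
=\frac{\mathbf 1_{\{\sigma_i\le h_j\}}}{n_{h_j}}\,\zeta^{h_j-\sigma_i}\chi(\zeta)
+O\Big(\frac\kappa{N^2}+\frac{e^{-|\sigma_i-h_j|/\kappa}}N\Big).
$$

The matrix of main terms has Frobenius norm $O(1)$. The matrix of errors has Frobenius norm $O(\sqrt{\kappa/N})$. So, up to $o(1)$ in norm uniformly in $\zeta$, the matrix $\Phi^*\Phi-\Psi$ has entries

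$$
|\chi(\zeta)|^2\,\zeta^{h_l-h_j}\Big(\frac1{\max\{n_{h_j},n_{h_l}\}}-\frac1N\Big).
$$

The powers of $\zeta$ amount to a unitary similarity, and $\max|\chi|^2=1$. Moreover, $n_{h_j}/N=\min\{j/N+\theta,1\}+o(1)$ uniformly in $j$. Viewed as step kernels, the remaining matrices converge uniformly. Hence $\gamma_{\rm RH}$ tends to the norm of the operator $\mathcal T$ on $L^2[\theta,1]$ with kernel $1/\max\{b,b'\}-1$. Equivalently,

$$
(\mathcal T\phi)(b)=\int_b^1\frac1{c^2}\int_\theta^c\phi(b')\,db'\,dc.
$$

Let $\phi(b)=b^{-1/2}\sin(\nu\ln(1/b))$. It satisfies $-(b^2\phi')'=(\frac14+\nu^2)\phi$ and $\phi(1)=0$. The equation defining $\nu$ gives $\phi'(\theta)=0$ and $\phi>0$ on $[\theta,1)$. Thus $\mathcal T\phi=\phi/(\frac14+\nu^2)$. The kernel is symmetric and nonnegative, so by the Schur test this eigenvalue is $\|\mathcal T\|$.

Finally, testing $\mathcal T$ on the indicator of $[\theta,\sqrt\theta]$ gives

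$$
\|\mathcal T\|>(\sqrt\theta-\theta)(1/\sqrt\theta-1)=(1-\sqrt\theta)^2.\qquad∎
$$

### A.4 General Paths

*Proof of Theorem 3(i).* By Lemma 1(iv), the operator $\Delta_0=\Delta-PS^{-1}\Delta S$ on $\ell^2_+$ is positive semidefinite, and

$$
\langle x,\Delta x'\rangle=\sum_{j\ge0}\langle S^jx,\Delta_0S^jx'\rangle.
$$

Put $\Gamma_k=\Delta_0^{1/2}S^kE$. The block Hankel operator $\Gamma=[\Gamma_{j+t}]_{j,t\ge0}$ satisfies $\|\Gamma e\|^2=\langle D,\Delta D\rangle$. By (5) and (11), $\|\Gamma\|^2=\gamma^*(1)$.

Consider the responses (14) to an announcement $e$ at time $0$ and to an announcement $e'$ at time $k\ge0$. By (11), their inner product is

$$
\langle S^{-k}GEe,\,LGEe'\rangle=\langle Ee,GS^kEe'\rangle.
$$

So the form $J-\langle D,\bar GD\rangle$ is block Toeplitz, with blocks $E^*\Delta S^kE=\sum_{j\ge0}\Gamma_j^*\Gamma_{j+k}$. By (20),

$$
\gamma_{\rm RH}=\max_{|\zeta|=1}\Big\|\sum_{k\ge0}\Gamma_k\zeta^k\Big\|^2.
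$$

For the terms with $k<\sigma_N$ we use a classical argument from Hankel operator theory [14]. By Riesz factorisation, a polynomial $c$ can be written as $c=c'c''$, with factors in the Hardy space $H^2$ and $\|c'\|_2\|c''\|_2=\|c\|_{L^1}$. Testing $\Gamma$ on the coefficient sequences $(c'_j\zeta^j)$ and $(c''_t\zeta^t)$ gives

$$
\Big\|\sum_kc_k\Gamma_k\zeta^k\Big\|\le\|c\|_{L^1}\|\Gamma\|.
$$

Take $c_k=\mathbf 1_{\{k<\sigma_N\}}$. Then $\|c\|_{L^1}\le\frac1\pi\int_0^\pi\min\{\sigma_N,\pi/t\}\,dt\le1+\ln(1+\sigma_N)$.

For $k\ge\sigma_N$, Lemma 1(iii) gives $\Gamma_{k+1}=g\Gamma_k$. The rows $j\ge\sigma_N$ of $\Gamma$ therefore show that $\|\Gamma\|\ge\|\Gamma_{\sigma_N}\|/(1-g^2)$. So the remaining terms have total norm at most $\|\Gamma_{\sigma_N}\|/(1-g)\le2\|\Gamma\|$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 3(ii).* Let $\tau_k=2^{k-1}$ and write $\sigma=\sigma_N=2^{N-1}-1$. Choose

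$$
\frac1{q_1}=4,\qquad\frac1{q_k}=3\cdot4^{k-1}\ \ (k\ge2),\qquad r_k=16N\sigma\ \ (k<N),\qquad r_N=\frac1\sigma.
$$

Let $w_1=1$, all other $w_i=0$, and all $H_i=0$. Then $W=I$ on $\ell^2_+$. For $\sigma_k\le s<\sigma_{k+1}$ with $k<N$, we have $A_s=4^k\ge(s+1)^2$ and $B_s\le1/(16\sigma)$. For $s\ge\sigma$, we have $B_s\ge\sigma$.

The dual Hardy inequality [15] states that $\sum_{s\ge0}\big(\sum_{j\ge s}f_j\big)^2\le4\sum_{s\ge0}(s+1)^2f_s^2$ for finitely supported $f$. Apply it to $f_s=(\lambda[s]-\lambda[s+1])\mathbf 1_{\{s<\sigma\}}$. For $\lambda\in\ell^2_+$ this gives

$$
\|\lambda\|^2\le8\sum_{s<\sigma}A_s(\lambda[s]-\lambda[s+1])^2+2\sigma\lambda[\sigma]^2+\sum_{s\ge\sigma}\lambda[s]^2\le8\langle\lambda,L\lambda\rangle.
$$

Hence $\gamma^*(1)\le\|G\|\le8$.

Let $\psi=G\delta_0$. It is nonnegative, because $L$ is positive definite on $\ell^2_+$ with nonpositive off-diagonal entries. Its entries are at most $8$. Summing rows $0,\dots,s$ of $L\psi=\delta_0$ gives

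$$
A_s(\psi[s]-\psi[s+1])=1-\sum_{j\le s}B_j\psi[j]\ge\tfrac12\qquad(0\le s<\sigma).
$$

Thus $\psi[\sigma_k]\ge\tau_k/(2\cdot4^k)=2^{-k-2}$ for $k<N$.

Now consider the first column of $\Phi(1)$. Its level entry at node $k$ telescopes to $\psi[\sigma_k]/\sqrt{q_k}$, whose square is at least $3/64$ for $k<N$. Its production entries $\pi_k=r_k^{-1/2}\sum_{s\ge\sigma_k}\psi[s]$ satisfy

$$
\sum_kr_k^{-1/2}\pi_k=\sum_sB_s\psi[s]=1.
$$

By Cauchy–Schwarz, $\sum_k\pi_k^2\ge1/\bar B=\Psi_{11}(1)$. Then (20) gives $\gamma_{\rm RH}\ge3(N-1)/64$. ∎

## References

[1] M. Heyden, R. Pates and A. Rantzer, "A structured optimal controller with feed-forward for transportation," arXiv:2106.04282, 2021.

[2] M. Heyden, R. Pates and A. Rantzer, "A structured optimal controller for irrigation networks," arXiv:2203.16575, 2022.

[3] J. Adlercreutz and R. Pates, "Cholesky factorisation, and intrinsically sparse linear quadratic regulation," arXiv:2602.03460, 2026.

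[4] A. Hansson and J. Löfberg, "Sparse feedback implementation for sender-receiver transportation linear-quadratic control," arXiv:2606.23250, 2026.

[5] C. Lidström and A. Rantzer, "Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix," American Control Conference, 2016.

[6] O. Sabag, G. Goel, S. Lale and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[7] G. Goel and B. Hassibi, "Regret-optimal estimation and control," arXiv:2106.12097, 2021.

[8] J. Liu and P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420, 2026.

[9] C. Yu, G. Shi, S.-J. Chung, Y. Yue and A. Wierman, "The power of predictions in online control," NeurIPS, 2020.

[10] J. Liu and P. Seiler, "Robust regret optimal control," *International Journal of Robust and Nonlinear Control*, 2024.

[11] P. Whittle, *Risk-Sensitive Optimal Control*, Wiley, 1990.

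[12] U. M. Ascher, R. M. M. Mattheij and R. D. Russell, *Numerical Solution of Boundary Value Problems for Ordinary Differential Equations*, SIAM, 1995.

[13] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[14] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[15] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, Chapter IX.
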